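# Exact Subspace Clustering in Linear Time without Joint Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tu, Xu, and Zhang (2014) showed that $n$ grossly corrupted points from independent subspaces of $\mathbb R^d$ can be clustered exactly in time linear in $n$. Their guarantee relies on joint incoherence. Under standard incoherence $\mu$ alone, it limits the total dimension $r$ to $\mu r=O(\sqrt d/\log n)$. We remove this square-root barrier when $n\gg d$. Our method allows $\mu r\le d^{1-\alpha}$ for every fixed $\alpha>0$, once $n\ge d^{O(1/\alpha)}$. It tolerates any fraction $\rho<1/2$ of randomly located errors, with values chosen after the locations are seen. Its time is linear in $n$, plus an overhead polynomial in $d$. With quasi-polynomial sample size and overhead, it reaches the information-theoretic threshold $\mu r=I(\rho)d/\log n$, where $I(\rho)=-\frac12\log(4\rho(1-\rho))$. A statistical query lower bound matches the order of the exponent in both regimes.

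## Introduction

In subspace clustering, the columns of a $d\times n$ matrix come from $k$ unknown subspaces, and the task is to group them by subspace. Sparse subspace clustering (Elhamifar and Vidal 2009) and low-rank representation (Liu, Lin, and Yu 2010) do this through an $n\times n$ coefficient matrix, which is expensive for large $n$.

Wang et al. (2014) obtained time linear in $n$ by denoising with robust principal component analysis (RPCA) and then clustering a few selected points. Their main result, Theorem 3, permits a small constant fraction of randomly located errors when $\max\{\mu,\mu_1\}r=O(d/\log^2 n)$. Here $\mu$ and $\mu_1$ are the standard and joint incoherence parameters.

Joint incoherence is a serious restriction for clustering. Take $r$ equal clusters whose points are the indicator vectors of $r$ disjoint blocks of $d/r$ features. Then $\mu=1$ but $\mu_1=r$, so only $O(\sqrt d/\log n)$ clusters are covered. We show below that the RPCA program itself fails on this example beyond $r\asymp\sqrt d$, however large $n$ is. For square matrices, Chen (2015) gave planted clique evidence that no efficient algorithm avoids joint incoherence.

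We prove that a different algorithm avoids it when there are enough points. Our contributions are the following.

- We raise the admissible $\mu r$ from about $\sqrt d$ to $d^{1-\alpha}$, in polynomial time that is linear in $n$. Clusters may hold as little as a $1/\mathrm{poly}(d)$ fraction of the points.
- For $n\ge d^{O(\log d/\log\log d)}$, we determine the threshold for exact clustering, including its constant, without joint incoherence.
- We show that statistical query algorithms need the same growth of the exponent as $\mu r$ approaches $d$.

The sections below give the model, earlier work, the method, and its guarantees. All theorems are proved after the references.

## Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the entrywise $\ell_1$, Frobenius, and nuclear norms. Logarithms are natural. The binary relative entropy is $\mathrm{KL}(q\|\rho)$, so $I(\rho)=\mathrm{KL}(\frac12\|\rho)$.

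We observe $X=X_0+S\in\mathbb R^{d\times n}$. The columns of $X_0$ are nonzero and form $k$ clusters, which span subspaces $\mathcal S_1,\dots,\mathcal S_k$. We keep the two assumptions of Wang et al. (2014).

**Assumption 1.** *The sum $\mathcal U=\mathcal S_1+\dots+\mathcal S_k$ is direct. Its dimension is $r$.*

**Assumption 2.** *No cluster splits into two nonempty parts whose spans meet only at zero.*

Let $X_0=U\Sigma V^T$ be the compact singular value decomposition. Let $\gamma$ and $\nu$ satisfy
$$\max_i\|U^Te_i\|^2\le\gamma=\frac{\mu r}{d},\qquad \max_j\|V^Te_j\|^2\le\frac{\nu}{n}.$$
Necessarily $\gamma\ge1/d$ and $\nu\ge1$. Standard incoherence is the case $\nu=\mu r$, and we allow much larger $\nu$. Joint incoherence is the additional bound $|(UV^T)_{ij}|^2\le\mu_1r/(nd)$, which we never assume.

The matrix $X_0$ is fixed. A set $\Omega$ contains each position independently with probability $\rho$. The error $S$ is any matrix vanishing outside $\Omega$, and it may depend on $\Omega$ and $X_0$.

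For real data, convex programs are regarded as solved exactly. For running times, we assume that $X_0$ has integer entries of magnitude at most $2^b$, with $b\ge1$, and we count arithmetic operations, including those of the solvers. The parameters $\rho,\gamma,\nu$ are then given as rationals of $O(t\log d)$ bits, where $t$ is the order used in Algorithm 1.

## Related Work

### Robust Principal Component Analysis

Candès et al. (2011) analyzed the program
$$\min_Y\ \|X-Y\|_1+\lambda\|Y\|_*. \tag{1}$$
Their theorem is the one used by Wang et al. (2014). Chen et al. (2013) extended exact recovery to any error rate below $1/2$, still under joint incoherence.

Program (1) cannot give our result. In the block example above, $\|X_0\|_1=nd/r$ and $\|X_0\|_*=\sqrt{nd}$. If $X_0$ is optimal, comparison with $Y=0$ forces $\lambda\le\sqrt{nd}/r$. Suppose that $S$ has $\rho nd$ nonzero entries, all $\pm1$. Since $\|S\|_*\le\sqrt d\,\|S\|_F$, comparison with $Y=X$ forces $\lambda\ge\sqrt{\rho n}$. Hence no $\lambda$ works when $r>\sqrt{d/\rho}$.

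Guarantees for arbitrary error locations avoid joint incoherence, but allow only an $O(1/(\mu r))$ fraction of errors (Hsu, Kakade, and Zhang 2011; Netrapalli et al. 2014). Kong, Qiao, and Sen (2023) learn an arbitrary subspace from Gaussian points at error rate $O(1/r)$. The nonconvex analysis of Gong, Lai, and Ma (2026) reaches rank about $\sqrt d$. For matrix completion, where the unreliable positions are known, the optimal order under standard incoherence was recently established (Hariri 2026; Yan et al. 2026). We know of no earlier efficient method that corrects a constant error rate beyond $\mu r\asymp\sqrt d$ under standard incoherence alone.

### Sampling and Sum-of-Squares Methods

Denoising a few columns and extending to the others by $\ell_1$ regression is the approach of Liu et al. (2011) and Rahmani and Atia (2017), who use (1) on the sample. Decoding by $\ell_1$ regression was analyzed by Candès and Tao (2005).

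We replace (1) by a sum-of-squares relaxation. Turning a uniqueness proof into an estimator follows Hopkins and Li (2018) and Kothari, Steinhardt, and Steurer (2018). Bakshi and Kothari (2021) used projection matrices as variables when entire points are outliers. Our main new ingredient is a low-degree uniqueness proof for the case in which every point is corrupted.

## Methodology

**Algorithm 1.** *Input:* $X$, the parameters $\rho,\gamma,\nu$, an integer $t\ge1$, and a rational constant $\theta\in(\rho,1/2)$.

1. **Selection.** Choose a uniformly random set $J$ of $N=d^{10t}$ columns.
2. **Denoising.** Recover $L=(X_0)_J$ from $X_J$ by the semidefinite program below.
3. **Decoding.** Replace each column $x$ of $X$ by the minimizer of $\|x-u\|_1$ over $u\in\mathrm{Range}(L)$.
4. **Clustering.** Choose a basis among the columns of $L$. Link every decoded column to the basis columns that occur in its expansion. Return the connected components.

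### Denoising the Selected Data

The variables are a candidate $Y$ and a mask $W$, both $d\times N$, symmetric matrices $P$ and $Q$ of orders $d$ and $N$, and $d\times d$ matrices $R_1,\dots,R_N$. Put
$$D_j=\mathrm{diag}(We_j),\qquad A_j=D_j-\rho I_d,\qquad B_i=\mathrm{diag}(W^Te_i)-\rho I_N.$$
Let $a_1,\dots,a_d$ be independent centered Bernoulli$(\rho)$ variables. For $\mathbf i\in[d]^{2t}$, define the polynomials
$$\Phi(P)=\mathbb E\,\mathrm{tr}\big[(P\,\mathrm{diag}(a))^{2t}\big],\qquad E_{\mathbf i}(W)=\frac1N\sum_{j=1}^N\prod_{s=1}^{2t}(W_{i_sj}-\rho)-\mathbb E\prod_{s=1}^{2t}a_{i_s}.$$
With $\zeta=d^{-2}$ and $\xi=d^{-3t}$, impose the following constraints for all indices.

- **(C1)** $P^2=P$, $Q^2=Q$, $PY=Y=YQ$, $W_{ij}^2=W_{ij}$, and $(1-W_{ij})(Y-X_J)_{ij}=0$.
- **(C2)** $P_{ii}\le\gamma$ and $Q_{jj}\le2\nu/N$.
- **(C3)** $PD_jP+R_j^TR_j=\theta I_d$.
- **(C4)** $\|QB_iQ\|_F^2\le\zeta^2$, and $\|QB_iB_lQ\|_F^2\le\zeta^2$ for $i\ne l$.
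- **(C5)** $E_{\mathbf i}(W)^2\le\xi^2$ and $\Phi(P)\le d(t\gamma)^t$.

Fix a sufficiently large absolute constant $C_0$. A monomial is *short* if it is a product of at most $C_0t$ entries of $P$, at most $C_0t$ entries from a single column of $W$, and at most $C_0$ further variables. There are $d^{O(t)}$ short monomials.

The semidefinite program seeks a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$ such that, as $p,q$ range over short monomials:

- $\tilde{\mathbb E}[\varphi pq]=0$ for every equality constraint $\varphi=0$;
- the matrix $(\tilde{\mathbb E}[gpq])_{p,q}$ is positive semidefinite for $g=1$ and for every inequality constraint $g\ge0$.

The functional is needed only on the $d^{O(t)}$ monomials occurring here. The output is $\tilde{\mathbb E}Y$.

**Theorem 1.** *There is $c=c(\rho,\theta)>0$ with the following property. Suppose that*
$$t\gamma\le c\,(d\nu)^{-1/t} \tag{2}$$
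*and that (C1)–(C5) have a real solution with $Y=L$. Then the program is feasible, and every feasible functional satisfies $\tilde{\mathbb E}Y=L$. If $X_J$ and $L$ have integer entries of magnitude at most $2^b$, then $L$ can be computed in time $(bd^t)^{O(1)}$.*

### Decoding and Clustering

Step 3 treats the columns separately. Lemma 9 implements it by a subgradient iteration. Step 4 is the linking rule from Algorithm 2 of Wang et al. (2014), applied to all columns. It is the only step that uses Assumptions 1 and 2. Neither $k$ nor $r$ has to be supplied.

## Theoretical Analysis

### Subspace Clustering for Grossly Corrupted Data

**Theorem 2 (Main Theorem).** *Fix $\rho\in(0,1/2)$ and $\varepsilon\in(0,1)$. There are constants $c>0$ and $\theta\in(\rho,1/2)$ such that the following holds. Suppose that Assumptions 1 and 2 hold, that $t$ satisfies (2), and that $n\ge d^{10t}$. With probability at least*
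$$1-2n\exp\Big(-(1-\varepsilon)I(\rho)\frac d{\mu r}\Big)-e^{-d},$$
*Algorithm 1 recovers $X_0$ and the clusters exactly, simultaneously for all $S$ vanishing outside $\Omega$. Its running time is*
$$O\big(n\mu r^2d\,(b+\log d)\big)+(bd^t)^{O(1)}.$$
*If $\Omega$ is instead uniform among sets of a given size $m\le\rho nd$, the bound on the failure probability at most doubles.*

**Corollary 3.** *Let $d\to\infty$, with Assumptions 1 and 2 and $\nu\le d^\kappa$ for a fixed $\kappa$. Algorithm 1 is exact with probability tending to one in each of the following cases.*

1. *For a fixed $\alpha\in(0,1)$, we have $\mu r\le d^{1-\alpha}$, $t=\lceil2(\kappa+1)/\alpha\rceil$, and $d^{10t}\le n\le\exp(I(\rho)d^\alpha/3)$.*
2. *For a fixed $\varepsilon\in(0,1)$, we have $\mu r\le(1-\varepsilon)I(\rho)d/\log n$, $t=\lceil2(\kappa+1)\log d/\log\log d\rceil$, and $n\ge d^{10t}$.*

For the sample sizes of case 2, this recovery guarantee contains Theorem 3 of Wang et al. (2014). It drops joint incoherence, gains a factor $\log n$ in the rank, and permits adaptive errors at every rate below $1/2$. Compared with their operation count, which leaves out solver accuracy, ours has an extra factor $\mu(b+\log d)$ and an overhead independent of $n$.

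### Lower Bounds

The constant in case 2 is optimal. Chen (2015) proved a lower bound of the same order for recovering the matrix. The next bound concerns the labels and has the exact constant.

**Theorem 4.** *Let $a,r\ge2$ be integers with $2ar\le d\le n$. There is a distribution on instances satisfying Assumptions 1 and 2, with $\mu r=d/a$ and $\nu\le\mu r$, on which every algorithm finds the clusters with probability at most*
$$\exp\Big(-\frac{\sqrt\rho\;n\,e^{-aI(\rho)}}{8(a+1)}\Big).$$
*This tends to zero as $n\to\infty$ if $\mu r\ge(1+\varepsilon)I(\rho)d/\log n$.*

We next consider the exponent $t$. A *statistical query* of tolerance $\tau$ specifies a function of an observed column with values in $[-1,1]$, and receives its expectation up to error $\tau$ (Kearns 1998).

**Theorem 5.** *Let $a\ge2$ and $\ell\ge1$ be integers with $\omega:=3a^2/(\rho d)\le1/2$. There are laws $\mathcal D_0$ and $\mathcal D_{\mathcal B}$ of corrupted columns, indexed by the $a$-subsets $\mathcal B\subset[d]$, with these properties.*

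- *Independent samples from each law follow our error model. The law $\mathcal D_0$ gives one cluster. With probability tending to one as $n\to\infty$, $\mathcal D_{\mathcal B}$ gives two clusters, with $\gamma=1/a$ and $\nu\le4(1+3a/\rho)^\ell$.*
- *For any $T$ adaptive queries of tolerance $\tau$, the exact answers for $\mathcal D_0$ are also valid for $\mathcal D_{\mathcal B}$, for all but a fraction $3T\omega^{(\ell+1)/2}/\tau$ of the sets $\mathcal B$.*

For $a\le d^{1/4}$ and large $d$, we can take $\ell=\Theta(\log d/\log a)$ while keeping $\nu\le\mu r$. Telling one cluster from two then requires $T/\tau\ge d^{\Omega(\log d/\log a)}$. This is $d^{\Omega(1/\alpha)}$ for $a=d^\alpha$, and $d^{\Omega(\log d/\log\log d)}$ for polylogarithmic $a$. Both match the order of the exponents in Corollary 3. The bound applies to statistical query algorithms only.

## Conclusions

With enough points, exact subspace clustering in linear time does not need joint incoherence, and it extends to the information-theoretic limit. The result is theoretical, since the semidefinite program is too large for practical use. It also gives no guarantee for $n<d^{10t}$. We leave open whether $n\ge d^{C}$, with an absolute constant $C$, suffices at the same overhead.

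## Proof of Theorems

Put $\beta=1-2\theta$. For Theorem 2, choose $q\in(\rho,1/2)$ with $\mathrm{KL}(q\|\rho)\ge(1-\varepsilon)I(\rho)$, and then a rational $\theta\in(q,1/2)$. The constant $c<1$ is chosen last and is sufficiently small. Since $td^{1/t}\ge\log d$ and $\gamma\ge1/d$, condition (2) implies
$$1/d\le\gamma\le c,\qquad \gamma\log d\le c,\qquad d\nu\le d^t. \tag{3}$$

Let $\sigma$ denote a vector of independent uniform signs. We use three published inequalities. For a bounded set $\mathcal T\subset\mathbb R^d$, the contraction principle (Ledoux and Talagrand 1991) gives
$$\mathbb E\sup_{u\in\mathcal T}\sum_i\sigma_i|u_i|\le\mathbb E\sup_{u\in\mathcal T}\langle\sigma,u\rangle. \tag{4}$$
For symmetric $r\times r$ matrices $G_i$ with $\|\sum_iG_i^2\|\le v$, the matrix Khintchine inequalities (Tropp 2015; 2016) give
$$\mathbb E\Big\|\sum_i\sigma_iG_i\Big\|\le\sqrt{2v\log(2r)},\qquad \mathbb E\,\mathrm{tr}\Big[\Big(\sum_i\sigma_iG_i\Big)^{2t}\Big]\le r(2t-1)!!\,v^t\le r(tv)^t. \tag{5}$$
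We always take $G_i=U^Te_ie_i^TU$, for which $v=\gamma$ is valid.

### Key Lemmas

The first lemma uses the entropy method of Marton (1996).

**Lemma 6.** *Let $\mathcal W$ be a nonempty compact set of probability vectors in $\mathbb R^d$ with entries at most $\gamma$. Put $\mathcal R=\mathbb E\max_{w\in\mathcal W}\langle\sigma,w\rangle$. If $z$ has independent Bernoulli$(\rho)$ entries, then*
$$\Pr\Big[\max_{w\in\mathcal W}\langle z,w\rangle\ge q+\mathcal R\Big]\le e^{-\mathrm{KL}(q\|\rho)/\gamma}.$$

*Proof.* Suppose that the event has probability $\pi>0$, and condition on it. Under this law, let $p_i=\mathbb E[z_i\mid z_1,\dots,z_{i-1}]$. The chain rule gives $\mathbb E\sum_i\mathrm{KL}(p_i\|\rho)=\log(1/\pi)$.

Given $z$, draw independent signs $\sigma_i$ with means $z_i-p_i$. Each $\sigma_i$ has mean zero given the earlier coordinates of $z$ and $\sigma$, so $\sigma$ is uniform. Jensen's inequality yields $\mathbb E\max_w\langle z-p,w\rangle\le\mathcal R$.

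A maximizer $w^*$ of $\langle z,w\rangle$ therefore satisfies $\mathbb E\langle p,w^*\rangle\ge q$. The function $\mathrm{KL}(\cdot\|\rho)$ is convex and increases on $[\rho,1]$. Hence
$$\mathrm{KL}(q\|\rho)\le\mathbb E\sum_iw_i^*\,\mathrm{KL}(p_i\|\rho)\le\gamma\log(1/\pi).\qquad\square$$

**Lemma 7.** *Assume (2). With probability at least $1-2ne^{-(1-\varepsilon)I(\rho)/\gamma}$, the diagonal indicator matrix $D$ of every column of $\Omega$ satisfies*
$$\|Du\|_1\le\theta\|u\|_1\quad\text{and}\quad\|Du\|^2\le\theta\|u\|^2\qquad\text{for all }u\in\mathcal U. \tag{6}$$

*Proof.* Every entry of $UU^T$ has magnitude at most $\gamma$. Thus $u\in\mathcal U$ satisfies $|u_i|\le\gamma\|u\|_1$, and also $u_i^2\le\gamma\|u\|^2$. Apply Lemma 6 to the two families
$$\{(|u_i|)_i:u\in\mathcal U,\ \|u\|_1=1\},\qquad\{(u_i^2)_i:u\in\mathcal U,\ \|u\|=1\}.$$
For the first, (4) gives $\mathcal R\le\mathbb E\|UU^T\sigma\|_\infty\le\sqrt{2\gamma\log(2d)}$. For the second, (5) gives the same bound. By (3), it is at most $\theta-q$ for small $c$. Take a union bound over the columns. $\square$

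**Lemma 8.** *Assume (2) and $n\ge N$. Outside an event of probability $e^{-d}$, the conclusion of Lemma 7 implies that (C1)–(C5) have a solution with $Y=L$ for every admissible $S$, and that $\mathrm{Range}(L)=\mathcal U$.*

*Proof.* Let $V_J$ consist of the selected rows of $V$. Each entry of $G=(n/N)V_J^TV_J$ is an average of $N$ numbers in $[-\nu,\nu]$, sampled without replacement, and $\mathbb EG=I_r$. By Hoeffding's inequality, an entry deviates by more than $1/(2d)$ with probability at most $2e^{-N/(8d^2\nu^2)}$.

If no entry does, then $G\succeq I_r/2$. It follows that $L$ has rank $r$ and that its row-space projector $Q=(n/N)V_JG^{-1}V_J^T$ satisfies $Q_{jj}\le2\nu/N$.

Condition on such a set $J$. Take $P=UU^T$ and let $W$ be the indicator of $\Omega$ on $J$. Then (C1) and (C2) hold. Property (6) gives (C3), with $R_j=(\theta I_d-PD_jP)^{1/2}$.

For (C4), write $Q=\bar V\bar V^T$ with $\bar V^T\bar V=I_r$. The diagonal entries of $B=B_i$, or of $B=B_iB_l$ with $i\neq l$, are independent, centered, and bounded by one. Also $\sum_j(\bar V_{js}\bar V_{js'})^2\le2\nu/N$. Each entry of $\bar V^TB\bar V$ therefore exceeds $d^{-3}$ in magnitude with probability at most $2e^{-N/(4\nu d^6)}$. If none does, then $\|QBQ\|_F\le\zeta$.

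For (C5), Hoeffding's inequality gives $\Pr[|E_{\mathbf i}(W)|>\xi]\le2e^{-N\xi^2/2}$. Moreover, $\Phi(P)=\mathbb E\,\mathrm{tr}[(\sum_ia_iG_i)^{2t}]$. We can couple $a$ to uniform signs so that $\mathbb E[\sigma\mid a]=a$. Convexity of the trace power and (5) then give $\Phi(P)\le d(t\gamma)^t$.

There are at most $3d^{4t}$ exceptional events. By (3), each has probability at most $2e^{-d^{4t}/8}$. Their total probability is at most $e^{-d}$, because $d\ge1/c$. $\square$

The next iteration uses geometrically decreasing steps, as in Goffin (1977).

**Lemma 9.** *Let $x_0\in\mathcal U$, and let $x$ agree with $x_0$ outside a mask $D$ satisfying (6). Then $x_0$ uniquely minimizes $\|x-u\|_1$ over $\mathcal U$. If $x_0$ has integer entries of magnitude at most $2^b$, it can be found in $O(\mu r^2d(b+\log d))$ operations, given a rank-$r$ factorization of $UU^T$.*

*Proof.* Put $h=x_0-u$. By (6), $\|x-u\|_1-\|x-x_0\|_1\ge\beta\|h\|_1$, which proves uniqueness. Since $\|h\|^2\le\|h\|_\infty\|h\|_1\le\gamma\|h\|_1^2$, we also have
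$$\langle\mathrm{sign}(x-u),h\rangle\ge\beta\|h\|_1\ge\beta\gamma^{-1/2}\|h\|.$$
Choose a rational $\lambda$ between $\beta\gamma^{-1/2}/4$ and $\beta\gamma^{-1/2}/2$, so that $\lambda^2\le d/4$. Given a bound $\|h\|\le R$, add $(\lambda R/d)\,UU^T\mathrm{sign}(x-u)$ to $u$. The new squared error is at most
$$\|h\|^2-2\lambda^2R\|h\|/d+\lambda^2R^2/d\le(1-\lambda^2/d)R^2.$$
The inequality follows by convexity from the cases $\|h\|=0$ and $\|h\|=R$.

Start with $u=0$ and $R=d2^b$, and multiply $R$ by $1-\lambda^2/(2d)$ after each step. After $O(\gamma d(b+\log d))$ steps, rounding gives $x_0$. Each step costs $O(dr)$, and $\gamma d=\mu r$. $\square$

### Proof of Theorem 1

Evaluation at the given solution is a feasible functional. To prove exactness, take two copies of the variables, one of them primed. Write $p\preccurlyeq p'$ if
$$p'-p=\sum g\,s^2+\sum\varphi\,s_1s_2.$$
Here each $g$ is $1$ or an inequality polynomial of either copy, and each $\varphi$ is an equality polynomial of either copy. The polynomials $s,s_1,s_2$ are combinations of monomials that are short in each copy. Write $p\equiv p'$ if only the second sum is needed.

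We use the following facts for polynomial vectors $x,y$ and matrices $Z$.

- **(F1)** $2\langle x,y\rangle\preccurlyeq\lambda\|x\|^2+\lambda^{-1}\|y\|^2$ for every constant $\lambda>0$.
- **(F2)** $\|Zx\|^2\preccurlyeq\|Z\|_F^2\|x\|^2$, by Lagrange's identity.
- **(F3)** $\|\Pi x\|^2+\|(I-\Pi)x\|^2\equiv\|x\|^2$ when $\Pi$ is $P$, $Q$, $D_j$, or a primed version. In particular, $(P'_{il})^2\preccurlyeq1$.
- **(F4)** If $\|Z\|_F^2\le\zeta^2$ is a constraint, then $\langle x,Zy\rangle\preccurlyeq\frac\zeta2(\|x\|^2+\|y\|^2)$. This follows from (F1) and (F2).

We also multiply relations by sums of squares. All degrees are bounded by an absolute constant except in Step 4. There, the additional factors in each monomial have degree $O(t)$ in $P'$ and in one column of $W$. Thus all multipliers remain short.

Put $H=Y'-Y$ and $\Delta=\|H\|_F^2$. Let $h_j=He_j$ and $h^i=H^Te_i$. Our goal is $\Delta\preccurlyeq0$.

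**Step 1: no column carries much of the difference.** By (C1), $(1-W_{ij})(1-W'_{ij})H_{ij}\equiv0$. Since $W_{ij}W'_{ij}H_{ij}^2\equiv(W_{ij}W'_{ij}H_{ij})^2$, we obtain
$$\|h_j\|^2\preccurlyeq\|D_jh_j\|^2+\|D'_jh_j\|^2. \tag{7}$$
Constraint (C1) also gives $(I-P)H\equiv(I-P)Y'\equiv(I-P)HQ'$. By (F3), (F2), and (C2),
$$\|(I-P)h_j\|^2\preccurlyeq\|HQ'e_j\|^2\preccurlyeq Q'_{jj}\Delta\preccurlyeq\frac{2\nu}N\Delta.$$
By (C3), $\|D_jPh_j\|^2\preccurlyeq\theta\|h_j\|^2$. Splitting $h_j=Ph_j+(I-P)h_j$ and using (F1) and (F3) gives
$$\|D_jh_j\|^2\preccurlyeq(1+\beta)\theta\|h_j\|^2+(1+\beta^{-1})\frac{2\nu}N\Delta.$$
The same holds for $D'_j$. Insert both bounds in (7). Since $2(1+\beta)\theta=1-\beta^2$,
$$\|h_j\|^2\preccurlyeq\frac{8\nu}{\beta^3N}\Delta.$$

Now split $H=F+M$, where $F=HQ$ and $M=H(I-Q)$ have columns $f_j$ and $m_j$. We have $M\equiv Y'(I-Q)$ and $\|f_j\|^2\preccurlyeq2\nu\Delta/N$. Consequently,
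$$P'm_j\equiv m_j,\qquad\|M\|_F^2\preccurlyeq\Delta,\qquad\|m_j\|^2\preccurlyeq\frac{20\nu}{\beta^3N}\Delta. \tag{8}$$
Put $\eta=(1-2\rho)/20$ and assume $c\le\eta^2\beta^3/40$. We bound the three sums on the right of
$$\sum_j\|D_jh_j\|^2\equiv\rho\Delta+\sum_jf_j^TA_jf_j+2\sum_jf_j^TA_jm_j+\sum_jm_j^TA_jm_j. \tag{9}$$

**Step 2: the first sum.** Summing by rows and using (C4) and (F4),
$$\sum_jf_j^TA_jf_j=\sum_i\langle h^i,QB_iQh^i\rangle\preccurlyeq\zeta\Delta\preccurlyeq\eta\Delta.$$

**Step 3: the cross term.** Expansion gives
$$\sum_j\|P'A_jf_j\|^2\equiv\sum_{i,l}P'_{il}\langle h^i,QB_iB_lQh^l\rangle.$$
We have $(W_{ij}-\rho)^2\preccurlyeq1$, because
$$1-(W_{ij}-\rho)^2\equiv\big(1-(1-\rho)^2\big)W_{ij}^2+(1-\rho^2)(1-W_{ij})^2.$$
A diagonal term therefore satisfies $P'_{ii}\|B_iQh^i\|^2\preccurlyeq\gamma\|h^i\|^2$. For $i\ne l$, apply (F4) with $x=P'_{il}h^i$ and $y=h^l$. This bounds the term by $\frac\zeta2(\|h^i\|^2+\|h^l\|^2)$.

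The total is $\preccurlyeq(\gamma+d\zeta)\Delta\preccurlyeq2\gamma\Delta$. By (8) and (F1),
$$2\sum_jf_j^TA_jm_j\equiv2\sum_j\langle P'A_jf_j,m_j\rangle\preccurlyeq(\eta+2\gamma/\eta)\Delta\preccurlyeq2\eta\Delta.$$

**Step 4: the last sum.** Let $Z_j=P'A_jP'$, a symmetric matrix. The univariate polynomial $\eta+\eta^{1-2t}x^{2t}-x$ is nonnegative on $\mathbb R$. It is therefore a sum of two squares of polynomials of degree at most $t$. Evaluate this identity at $Z_j$, and use (F2) and (8):
$$m_j^TA_jm_j\equiv m_j^TZ_jm_j\preccurlyeq\eta\|m_j\|^2+\eta^{1-2t}\|Z_j^tm_j\|^2\preccurlyeq\eta\|m_j\|^2+\frac{20\nu\,\eta^{1-2t}}{\beta^3N}\|Z_j^t\|_F^2\,\Delta.$$
Put $\pi_{\mathbf i}=P'_{i_1i_2}P'_{i_2i_3}\cdots P'_{i_{2t}i_1}$. Since $\|Z_j^t\|_F^2\equiv\mathrm{tr}[(P'A_j)^{2t}]$,
$$\frac1N\sum_j\|Z_j^t\|_F^2\equiv\Phi(P')+\sum_{\mathbf i}\pi_{\mathbf i}E_{\mathbf i}(W).$$
Telescoping with $(P'_{il})^2\preccurlyeq1$ gives $\pi_{\mathbf i}^2\preccurlyeq1$. Then (F1) and (C5) give $\pi_{\mathbf i}E_{\mathbf i}(W)\preccurlyeq\xi$. As $d^{2t}\xi=d^{-t}\le(t\gamma)^t$, the average above is $\preccurlyeq2d(t\gamma)^t$. By (2),
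$$\sum_jm_j^TA_jm_j\preccurlyeq\eta\Big(1+\frac{40}{\beta^3}\Big(\frac c{\eta^2}\Big)^t\Big)\Delta\preccurlyeq2\eta\Delta.$$

**Step 5: exactness.** By (9), $\sum_j\|D_jh_j\|^2\preccurlyeq(\rho+5\eta)\Delta$. Exchanging the copies gives the same bound for $D'_j$. Summing (7) yields $\Delta\preccurlyeq(\rho+\frac12)\Delta$, and hence $\Delta\preccurlyeq0$.

Substitute the given solution for the unprimed copy. Its equality polynomials vanish, and its inequality polynomials become nonnegative constants. Apply a feasible $\tilde{\mathbb E}$ to the primed copy. Positivity gives
$$\|\tilde{\mathbb E}Y'-L\|_F^2\le\tilde{\mathbb E}\Delta\le0.$$

**Step 6: finite precision.** In any real solution, the entries of $P,Q,W,R_j$ lie in $[-1,1]$. The entries of $Y$ occur only in bounded degree. Thus the moments of the given solution are bounded by a known $K=2^{O(b)}$.

Keep the linear equations exact, bound all moments by $2K$, and relax each semidefinite constraint to $\succeq-\delta I$. Within the rational affine space defined by the equations, the feasible set contains a ball of radius $\delta2^{-\mathrm{poly}(b,d^t)}$. The ellipsoid method finds a point in it in time $\mathrm{poly}(b,d^t,\log(1/\delta))$ (Grötschel, Lovász, and Schrijver 1988).

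After substitution, the identity built in Steps 1–5 has $d^{O(t)}$ squares, each with coefficient norm at most $2^{O(b)}d^{O(t)}$. Indeed, they come from the displayed sums and products, which have bounded degree in $L$. The two univariate polynomials in Step 4 are bounded by $2^{O(t)}$ on $[-1,1]$, so their coefficients are also $2^{O(t)}$.

The relaxed functional therefore satisfies $\tilde{\mathbb E}\Delta\le\delta2^{O(b)}d^{O(t)}$. For $y=\tilde{\mathbb E}Y'_{ij}$, it also satisfies
$$(y-L_{ij})^2=\tilde{\mathbb E}(Y'_{ij}-L_{ij})^2-\tilde{\mathbb E}(Y'_{ij}-y)^2\le\tilde{\mathbb E}(Y'_{ij}-L_{ij})^2+\delta(1+4K^2).$$
Sum over $i,j$ and take $\delta=2^{-Cb}d^{-Ct}$ for a large constant $C$. Every entry then has error below $1/2$, and rounding returns $L$. $\square$

### Proof of Theorem 2

For integer data, first round $X$ and clip it to $[-2^b,2^b]$. This changes only entries in $\Omega$. On the events of Lemmas 7 and 8, Theorem 1 recovers $L$ and hence $\mathcal U$. Lemma 9 then recovers all of $X_0$. These events do not depend on $S$.

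The clustering argument is that of Lemma 5 in Wang et al. (2014). By Assumption 1, the chosen basis is a union of bases of the $\mathcal S_i$, so no link joins different clusters. Distinct components lie in the spans of disjoint parts of this basis. A cluster containing several components would therefore violate Assumption 2.

Lemma 9 accounts for the first term of the running time, and Theorem 1 for the second. Finding the basis and factoring $UU^T$ cost $d^{O(t)}$. Expanding all columns and finding the components cost $O(nr^2)$.

Finally, the event that the algorithm fails for some $S$ vanishing outside $\Omega$ is increasing in $\Omega$. A Bernoulli set has at least $\lfloor\rho nd\rfloor$ elements with probability at least $1/2$. Conditioning on its size proves the statement for a given size $m$. $\square$

### Proof of Corollary 3

In case 1, $(d\nu)^{1/t}\le d^{\alpha/2}$ and $t\gamma\le td^{-\alpha}$. So (2) holds for large $d$, and Theorem 2 with $\varepsilon=1/2$ gives the claim.

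In case 2, $(d\nu)^{1/t}\le\sqrt{\log d}$ and $t\gamma\le I(\rho)/(10\log d)$. Again (2) holds for large $d$. Theorem 2 with $\varepsilon/2$ bounds the failure probability by $2n^{-\varepsilon/2}+e^{-d}$. $\square$

### Proof of Theorem 4

Let $v_1,\dots,v_r$ be the indicators of disjoint blocks of $a$ coordinates. Put $y_2=v_1+v_2$, and $y_i=v_i$ for $i\ne2$. For each $i$, fix $\lceil n/(2r)\rceil$ columns equal to $y_i$. At least $n/4$ columns remain. Make each of these equal to $y_1$ or $y_2$, independently and uniformly.

The clusters span independent lines, and both assumptions hold. We can take $\gamma=1/a$. The row space is spanned by the cluster indicators, so we can take $\nu=2r\le d/a$.

Let corruption exchange $0$ and $1$ in the second block, and add $1$ elsewhere. A random label is then observed only through $a$ independent copies of one bit, each flipped with probability $\rho$. Its Bayes error is at least
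$$\frac12\binom a{\lceil a/2\rceil}\rho^{\lceil a/2\rceil}(1-\rho)^{\lfloor a/2\rfloor}\ge\frac{\sqrt\rho\,e^{-aI(\rho)}}{2(a+1)}=:p.$$
Because of the fixed columns, the partition determines every random label. These labels are independent given the data. The probability of success is thus at most $(1-p)^{n/4}\le e^{-pn/4}$. $\square$

### Proof of Theorem 5

We combine moment matching, as in Diakonikolas, Kane, and Stewart (2017), with the correlation method of Feldman et al. (2017). Put $\rho_0=\rho/3$ and $p=\frac12(1+a/\rho_0)^{-\ell}$. An observed column is $\mathbf 1+z$ with $z\in\{0,1\}^d$.

Under $\mathcal D_0$, the clean point is $\mathbf 1$ and $z$ has independent Bernoulli$(\rho_0)$ entries. All densities and inner products below refer to this law. Define
$$\chi_{\mathcal T}=\prod_{i\in\mathcal T}(z_i/\rho_0-1),\qquad K_{\mathcal B}=\sum_{\mathcal T\subseteq\mathcal B,\ |\mathcal T|\le\ell}\chi_{\mathcal T}.$$
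Then $\mathbb EK_{\mathcal B}=1$ and $|pK_{\mathcal B}|\le1/2$. The law $\mathcal D_{\mathcal B}$ is the following mixture.

- With probability $p$, the clean point is $\mathbf 1+\mathbf 1_{\mathcal B}$, and $z$ has the reference law conditioned to equal one on $\mathcal B$.
- Otherwise the clean point is $\mathbf 1$, and $z$ has density $(1-pK_{\mathcal B})/(1-p)$.

The last density varies by a factor of at most three. So in both branches each coordinate is erroneous with probability at most $\rho$, given the earlier coordinates. Sequential coupling places the errors inside a Bernoulli$(\rho)$ mask. The mask has the same law in both branches, so it is independent of the clean point.

The column space is spanned by $\mathbf 1_{\mathcal B}$ and $\mathbf 1-\mathbf 1_{\mathcal B}$, which gives $\gamma=1/a$. With probability tending to one, both clusters have at least $pn/2$ points, which gives $\nu\le2/p$. This proves the first property.

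The density of $\mathcal D_{\mathcal B}$ is $1+\psi_{\mathcal B}$, where
$$\psi_{\mathcal B}=p\sum_{\mathcal T\subseteq\mathcal B,\ |\mathcal T|>\ell}\chi_{\mathcal T}.$$
Let $s=|\mathcal B\cap\mathcal B'|$. By orthogonality, $\langle\psi_{\mathcal B},\psi_{\mathcal B'}\rangle$ lies in $[0,\rho_0^{-s}]$ and vanishes for $s\le\ell$. Two independent uniform $a$-subsets have overlap $s$ with probability at most $(a^2/d)^s$. Therefore
$$\mathbb E_{\mathcal B,\mathcal B'}\langle\psi_{\mathcal B},\psi_{\mathcal B'}\rangle\le\sum_{s>\ell}\omega^s\le2\omega^{\ell+1}.$$

For a query $\phi$, let $\mathcal A$ be the family of sets with $\langle\phi,\psi_{\mathcal B}\rangle>\tau$. The Cauchy–Schwarz inequality gives
$$\tau\Pr[\mathcal B\in\mathcal A]\le\big\|\mathbb E_{\mathcal B}[\mathbf 1_{\mathcal B\in\mathcal A}\,\psi_{\mathcal B}]\big\|\le\sqrt{2\omega^{\ell+1}}.$$
The same bound holds for $-\phi$. Fix the algorithm's random choices and answer according to $\mathcal D_0$, which determines all $T$ queries. A union bound over these queries proves the second property. $\square$
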